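\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.15in]{geometry}

\newcommand{\bX}{\boldsymbol X}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bone}{\boldsymbol 1}
\newcommand{\bzero}{\boldsymbol 0}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\vto}{\stackrel{v}{\rightarrow}}
\newcommand{\pto}{\stackrel{P}{\rightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title[Standardization and ranks without inversion]
{Hidden Domain of Attraction: Standardization and ranks without inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
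\keywords{Hidden domain of attraction, rank transform, vague convergence,
spectral measure.}

\begin{document}

\begin{abstract}
Mitra and Resnick standardize a hidden domain of attraction by the tail of
the smaller component, which is assumed to lie in a maximal domain of
attraction, and estimate the standardized limit from the ranks of an iid
sample. We derive both the standardization and the consistency of the
estimator from one elementary lemma on monotone functions, with no order
statistics or Skorohod spaces. The converse of the standardization is
proved when the extreme value index of the smaller component is
non-negative. An example shows that it can fail for a negative index.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Whether two risks are losses in different markets \cite{PRT} or loads on a
sea dike \cite{HdR}, the event of concern is often that both are large at
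once. Under asymptotic independence, the classical extreme value limit
gives this event no mass. The models of Ledford and Tawn \cite{LT} and
hidden regular variation \cite{R02} recover it by normalizing at a lower
level. Mitra and Resnick \cite{MR} extended the idea to \emph{hidden domain
of attraction} (HDA), where the smaller risk need not be heavy tailed. This
note gives a short proof of the two results on which their method rests.

Let $\bX=(X^1,X^2)$ be a random vector in $\R^2$ and put
$X^{(2)}=X^1\wedge X^2$. For $\gamma\in\R$, let
$\psi:[-\infty,\infty]\to[0,\infty]$ be the continuous non-decreasing
function
\[
\psi(x)=\begin{cases}
(x\vee0)^{1/\gamma},&\gamma>0,\\
e^x,&\gamma=0,\\
((-x)\vee0)^{1/\gamma},&\gamma<0,
\end{cases}
\]
where a negative power of $0$ is $\infty$. Let $J$ be the open interval on
which $0<\psi<\infty$. The standing assumption of
\cite[(2.8)--(2.9)]{MR} is that $X^{(2)}$ lies in a maximal domain of
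attraction, with $c_n>0$ and $d_n\in\R$ chosen so that%
\footnote{Our $\psi$ and $\gamma$ are $\psi^0$ and $\gamma^0$ in \cite{MR}.
For $\gamma<0$ we have corrected the sign of the exponent printed in (2.9)
there.}
\begin{equation}\label{eq:min}
nP[X^{(2)}>c_nx+d_n]\to1/\psi(x)\qquad(x\in J).
\end{equation}
Set $\E^0=(0,\infty]^2$ if $\gamma>0$ and $\E^0=(-\infty,\infty]^2$ if
$\gamma\le0$. The limit relation of HDA is
\begin{equation}\label{eq:hda}
nP[(\bX-d_n\bone)/c_n\in\cdot\,]\vto\nu^0(\cdot)
\qquad\text{in }M_+(\E^0).
\end{equation}
The definition in \cite{MR} also asks for equal marginals and for
attraction to an extreme value product law. Our proofs need neither.

The first result, \cite[Proposition 2.3]{MR}, connects \eqref{eq:hda} with
the standardized relation
\begin{equation}\label{eq:std}
nP\bigl[(U(X^1),U(X^2))/n\in\cdot\,\bigr]\vto\tilde\nu^0(\cdot)
\qquad\text{in }M_+((0,\infty]^2),
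\end{equation}
where $U(x)=1/P[X^{(2)}>x]$. The second, \cite[Proposition 2.9]{MR}, says
that for iid copies $\bX_1,\dots,\bX_n$ of $\bX$, the measure
\begin{equation}\label{eq:est}
\hat\nu_n=\frac1k\sum_{i=1}^n\epsilon_{(k/R_i^1,\;k/R_i^2)},
\qquad R_i^j=\bigl|\{l\le n:X_l^{(2)}\ge X_i^j\}\bigr|,
\end{equation}
is consistent for $\tilde\nu^0$ as $k\to\infty$ and $n/k\to\infty$.

The consistency proof in \cite{MR} starts from a limit theorem for the tail
empirical measure. It inverts the tail empirical function of the minima to
get a limit for their order statistics in a Skorohod space, joins the two
convergences, composes them, and then translates back from order statistics
to ranks. Passing through order statistics is the usual route for ordinary
marginal ranks as well; see \cite{Huang,HR}, \cite[Section 7.2]{HF} and
\cite[page 311]{R07}. A recent argument for marginal ranks
\cite[Section S2.7]{QZ} compares them with the exact Pareto transform,
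using continuous marginals and a ratio estimate for the uniform empirical
distribution function.

Our starting point is that \eqref{eq:std} and \eqref{eq:est} come from one
operation: given a measure, apply the reciprocal of its diagonal tail
function to each coordinate. This reciprocal is monotone, so pointwise
convergence to $\psi$ is uniform in a metric on the compact interval
$[0,\infty]$. It also bounds the mass that a test function can see. Hence
it may be replaced by $\psi$ under the integral. For the law of $\bX$ this
gives the first result, and for the empirical measure, together with
Chebyshev's inequality, it gives the second. No distribution function is
inverted, and ties, zero ranks and continuity sets need no separate
treatment.

The ingredients are classical. The uniformity argument is P\'olya's
\cite{Polya}, and replacing a converging map by its limit is the idea of
the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW}. We prove
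the few lines that are needed. The model, the estimators and the positive
results are those of \cite{MR}. What we add is the shorter proof and one
correction: the implication from \eqref{eq:std} to \eqref{eq:hda}, stated
in \cite{MR} for every $\gamma$, holds for $\gamma\ge0$ but can fail for
$\gamma<0$.

\subsection{Outline}
Section \ref{sec:standard} states the main theorem, whose whole proof
occupies Sections \ref{sec:lemma}--\ref{sec:estimation}. Section
\ref{sec:spectral} draws the consequences for the spectral measure and
Section \ref{sec:example} gives the counterexample. Section
\ref{sec:nonstandard} carries the proof over to non-standard HDA, and
Section \ref{sec:conclusion} comments on its scope.

\subsection{Notation}
As in \cite{MR}, superscripts index components, $z^{(2)}=z^1\wedge z^2$,
$\bone=(1,1)$, and $\epsilon_{\bz}$ is the unit mass at $\bz$. A function
of one variable acts on vectors by $g(\bz)=(g(z^1),g(z^2))$. We put
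$1/0=\infty$ and $1/\infty=0$, and $\psi^\leftarrow:(0,\infty)\to J$ is the
inverse of $\psi$ on $J$.

We write $m(f)=\int f\,dm$. The test functions $C_K^+(\F)$ are the
non-negative continuous functions with compact support in $\F$, and we
extend them by zero outside $\F$. The Radon measures $M_+(\F)$ carry the
vague topology: $m_n\vto m$ means $m_n(f)\to m(f)$ for every test function
$f$. This topology is metrized by countably many test functions
\cite[Proposition 3.17]{R08}. So for random $m_n$ and non-random $m$, the
weak convergence $m_n\Rightarrow m$ is the same as $m_n(f)\pto m(f)$ for
every test function $f$.

\section{Standard case}\label{sec:standard}

\begin{thm}\label{thm:main}
Assume \eqref{eq:min}.
\begin{enumerate}[(a)]
\item If \eqref{eq:hda} holds, then \eqref{eq:std} holds with
$\tilde\nu^0=\nu^0\circ\psi^{-1}$. In particular, for $0<u^1,u^2<\infty$,
\begin{equation}\label{eq:rel}
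\tilde\nu^0\bigl((u^1,\infty]\times(u^2,\infty]\bigr)
=\nu^0\bigl((\psi^\leftarrow(u^1),\infty]\times
(\psi^\leftarrow(u^2),\infty]\bigr).
\end{equation}
Conversely, if $\gamma\ge0$, then \eqref{eq:std} implies \eqref{eq:hda}.
For every $\gamma$, a limit in \eqref{eq:std} satisfies
\begin{equation}\label{eq:scale}
\tilde\nu^0(c\,\cdot)=c^{-1}\tilde\nu^0(\cdot)\qquad(c>0).
\end{equation}
\item Suppose \eqref{eq:std} holds, as it does under \eqref{eq:hda}. If
$\bX_1,\bX_2,\dots$ are iid copies of $\bX$, $k=k(n)\to\infty$ and
$n/k\to\infty$, then
\[
\hat\nu_n\Rightarrow\tilde\nu^0\qquad\text{in }M_+((0,\infty]^2).
\]
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}[(i)]
\item Part (b) contains \cite[Proposition 2.9]{MR} for every real $\gamma$.
The law of $\bX$ may have atoms, and $\tilde\nu^0$ may charge the lines
through infinity.
\item Part (a) is all of \cite[Proposition 2.3]{MR} except the converse for
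$\gamma<0$, which Example \ref{ex:weibull} refutes. Remark \ref{rem:trunc}
gives the equivalence that does hold in that case.
\end{enumerate}
\end{rem}

\subsection{Replacing a monotone map by its limit}\label{sec:lemma}

\begin{lem}\label{lem:main}
Let $m_n$ be finite measures on $\R^2$, and let $g_n:\R\to[0,\infty]$ be
non-decreasing and either left or right continuous. Both may be random.
Suppose that
\[
g_n(x)\pto\psi(x)\quad\text{and}\quad
m_n\bigl((x,\infty)^2\bigr)\le1/g_n(x)\qquad(x\in J).
\]
Then $m_n(f\circ g_n)-m_n(f\circ\psi)\pto0$ for every
$f\in C_K^+((0,\infty]^2)$.
\end{lem}

\begin{proof}
Identify $[0,\infty]$ with $[0,1]$ through $\theta(u)=u/(1+u)$. Given an
integer $r\ge2$, choose $x_i\in J$ with $\theta(\psi(x_i))=i/r$ for
$0<i<r$. By monotonicity,
\[
\sup_{x\in\R}\bigl|\theta(g_n(x))-\theta(\psi(x))\bigr|
\le\frac1r+\max_{0<i<r}\Bigl|\theta(g_n(x_i))-\frac ir\Bigr|
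\pto\frac1r .
\]
Since $r$ is arbitrary and $f$ is uniformly continuous on the compact
square $[0,\infty]^2$,
\[
\Delta_n:=\sup_{\bz\in\R^2}|f(g_n(\bz))-f(\psi(\bz))|\pto0.
\]
(Both suprema can be taken over rational points, so they are measurable.)

Choose $\delta>0$ such that $f(\bu)=0$ whenever $u^{(2)}\le3\delta$, and
$a\in J$ with $\psi(a)=2\delta$. With probability tending to one,
$\delta<g_n(a)<3\delta$. On this event $f\circ g_n$ and $f\circ\psi$ both
vanish off $(a,\infty)^2$, and therefore
\[
|m_n(f\circ g_n)-m_n(f\circ\psi)|
\le\Delta_n\,m_n\bigl((a,\infty)^2\bigr)\le\Delta_n/\delta.\qedhere
\]
\end{proof}

\subsection{Standardization}\label{sec:standardization}
For real $t\ge1$ put $c_t=c_{\lfloor t\rfloor}$,
$d_t=d_{\lfloor t\rfloor}$ and
\[
\bZ_t=(\bX-d_t\bone)/c_t,\qquad
\mu_t=tP[\bZ_t\in\cdot\,],\qquad
\tilde\mu_t=tP[U(\bX)/t\in\cdot\,].
\]
Because $\mu_t=(t/\lfloor t\rfloor)\mu_{\lfloor t\rfloor}$, a limit
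relation for $\mu_t$ along the integers also holds along the reals. In the
next two proofs, $f$ is an arbitrary member of $C_K^+((0,\infty]^2)$. The
function $f\circ\psi$ is continuous and vanishes off $(a,\infty]^2$ for
some $a\in J$, so it belongs to $C_K^+(\E^0)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $g_t(x)=1/\mu_t((x,\infty)^2)=U(c_tx+d_t)/t$. Then
$g_t(\bZ_t)=U(\bX)/t$, and $g_t\to\psi$ on $J$ by \eqref{eq:min}. Lemma
\ref{lem:main}, applied to $(\mu_t,g_t)$ along any sequence $t\to\infty$,
gives
\begin{equation}\label{eq:compare}
\tilde\mu_t(f)-\mu_t(f\circ\psi)\to0.
\end{equation}
Thus \eqref{eq:hda} implies $\tilde\mu_t(f)\to\nu^0(f\circ\psi)$, which is
\eqref{eq:std} with $\tilde\nu^0=\nu^0\circ\psi^{-1}$. Formula
\eqref{eq:rel} follows from $\{\psi>u\}=(\psi^\leftarrow(u),\infty]$.

Now assume \eqref{eq:std}. By \eqref{eq:compare} we have, along the
integers and hence along the reals,
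\begin{equation}\label{eq:limit}
\mu_t(f\circ\psi)\to\tilde\nu^0(f).
\end{equation}
If $\gamma\ge0$, then $\psi$ is a homeomorphism of $\E^0$ onto
$(0,\infty]^2$. Every test function on $\E^0$ then has the form
$f\circ\psi$, so \eqref{eq:limit} is \eqref{eq:hda}. For any $\gamma$,
\eqref{eq:compare} and \eqref{eq:limit} give $\tilde\mu_t\vto\tilde\nu^0$
along the reals. Letting $t\to\infty$ in the identity
$\tilde\mu_t(c\,\cdot)=c^{-1}\tilde\mu_{ct}(\cdot)$ yields
\eqref{eq:scale}.
\end{proof}

\subsection{Estimation}\label{sec:estimation}
We repeat the argument with the sample in place of the law.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Put $t=n/k$ and
\[
\hat\mu_n=\frac1k\sum_{i=1}^n\epsilon_{(\bX_i-d_t\bone)/c_t},
\qquad \hat g_n(x)=1/\hat\mu_n\bigl([x,\infty)^2\bigr).
\]
By the definition of the ranks, $\hat g_n((X_i^j-d_t)/c_t)=k/R_i^j$. Hence
$\hat\nu_n(f)=\hat\mu_n(f\circ\hat g_n)$ exactly.

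Let $h$ be a bounded Borel function on $\R^2$ that vanishes off
$(a,\infty)^2$ for some $a\in J$. Then $\hat\mu_n(h)$ has mean $\mu_t(h)$
and variance at most $\mu_t(h^2)/k$, which is $O(1/k)$ by \eqref{eq:min}.
By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\hat\mu_n(h)-\mu_t(h)\pto0.
\end{equation}
For $y<x$ in $J$ we have
$(x,\infty)^2\subset[x,\infty)^2\subset(y,\infty)^2$, so \eqref{eq:min} and
the continuity of $\psi$ give $\mu_t([x,\infty)^2)\to1/\psi(x)$. Taking
$h=1_{[x,\infty)^2}$ in \eqref{eq:cheb} shows that
$\hat g_n(x)\pto\psi(x)$. Thus Lemma \ref{lem:main} applies to
$(\hat\mu_n,\hat g_n)$. Using the lemma, \eqref{eq:cheb} and
\eqref{eq:limit} in turn,
\[
\hat\nu_n(f)=\hat\mu_n(f\circ\psi)+o_P(1)
=\mu_t(f\circ\psi)+o_P(1)\pto\tilde\nu^0(f).\qedhere
\]
\end{proof}

\subsection{The spectral measure}\label{sec:spectral}
The spectral statements of \cite[Propositions 2.5 and 2.10]{MR} follow by
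the change of coordinates used in \cite{MR10}. We include the details for
completeness. Let $\aleph=\{\bs\in(0,\infty]^2:s^{(2)}=1\}$ and
$T(\bu)=(u^{(2)},\bu/u^{(2)})$, with $\infty/\infty=1$. Let $\nu_1$ be the
measure on $(0,\infty]$ with $\nu_1((r,\infty])=1/r$.

\begin{prop}\label{prop:spectral}
Under the assumptions of Theorem \ref{thm:main}(b),
$S^0(\cdot):=\tilde\nu^0\circ T^{-1}([1,\infty]\times\cdot\,)$ is a
probability measure on $\aleph$, and in $M_+((0,\infty]\times\aleph)$,
\begin{equation}\label{eq:polar}
\tilde\mu_n\circ T^{-1}\vto\nu_1\times S^0,\qquad
\hat\nu_n\circ T^{-1}\Rightarrow\nu_1\times S^0.
\end{equation}
Moreover,
$\hat\nu_n\circ T^{-1}([1,\infty]\times\cdot\,)/\hat\nu_n([1,\infty]^2)
\Rightarrow S^0$, however the ratio is defined when its denominator is
zero.
\end{prop}

\begin{proof}
The measure $S^0$ is finite because $[1,\infty]^2$ is compact. By
\eqref{eq:scale},
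$\tilde\nu^0\circ T^{-1}([r,\infty]\times\Lambda)=r^{-1}S^0(\Lambda)$ for
$0<r<\infty$ and Borel $\Lambda\subset\aleph$. Hence
$\tilde\nu^0\circ T^{-1}=\nu_1\times S^0$, and both $\aleph$ and the point
$(\infty,\infty)$ are $\tilde\nu^0$-null.

By the portmanteau theorem \cite[Section 15.7]{Kall}, $m_n\vto m$ implies
$m_n(h)\to m(h)$ for bounded, compactly supported Borel functions $h$ that
are continuous $m$-almost everywhere. Passing to almost surely convergent
subsequences gives the same implication in probability. Since $\aleph$ is
the boundary of $(1,\infty]^2$, \eqref{eq:limit} and \eqref{eq:min} yield
\[
S^0(\aleph)=\tilde\nu^0\bigl((1,\infty]^2\bigr)
=\lim_{t\to\infty}\mu_t\bigl((\psi^\leftarrow(1),\infty)^2\bigr)=1.
\]
The map $T$ is continuous off $(\infty,\infty)$, so we may take
$h=\varphi\circ T$ with $\varphi\in C_K^+((0,\infty]\times\aleph)$. This
proves \eqref{eq:polar}. We may also take
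$\varphi(r,\bs)=1_{[1,\infty]}(r)q(\bs)$ with $q$ continuous on $\aleph$.
This proves the last assertion, the denominator being the case $q=1$.
\end{proof}

The change of coordinates is reversible. A test function $f$ on
$(0,\infty]^2$ equals $\varphi\circ T$ for the test function
$\varphi(r,\bs)=f(r\bs)$, so each convergence in \eqref{eq:polar} implies
the one from which it was derived.

\subsection{An example with negative index}\label{sec:example}

\begin{rem}\label{rem:trunc}
Let $\gamma<0$. Then $\psi(\bz)=\psi(\bz\wedge\bzero)$, and $\psi$ is a
homeomorphism of $(-\infty,0]^2$ onto $(0,\infty]^2$. So under
\eqref{eq:min}, relation \eqref{eq:compare} shows that \eqref{eq:std} is
equivalent to the convergence of $nP[\bZ_n\wedge\bzero\in\cdot\,]$ in
$M_+((-\infty,0]^2)$.
\end{rem}

Standardization therefore forgets by how much a component exceeds the right
endpoint of $X^{(2)}$. Drees and Jan{\ss}en \cite[Section 3]{DJ} found a
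related loss of information in conditional extreme value models. The next
example makes the forgotten part oscillate.

\begin{ex}\label{ex:weibull}
Take independent $V$, $W$ and $B$, with $V$ uniform on $(0,1)$,
$P[W>w]=1/w$ for $w\ge1$, and $P[B=0]=P[B=1]=1/2$. Let
$A=\bigcup_{j\ge1}[4^{-j},2\cdot4^{-j})$, a set of Lebesgue measure
$|A|=1/3$, and put
\[
Y=1+W1_A(V),\qquad \bX=B(1-V,\,Y)+(1-B)(Y,\,1-V).
\]
The components have the same law, with tail $1/(6(x-1))$ for $x\ge2$, and
they never exceed $1$ together. So $\bX$ is regularly varying with
asymptotic independence, and it meets every requirement of
\cite[Definition 2.1]{MR} other than \eqref{eq:hda}.

The minimum $X^{(2)}=1-V$ is uniform, so \eqref{eq:min} holds with
$\gamma=-1$, $c_n=1/n$ and $d_n=1$. The vector $U(\bX)$ equals
$(1/V,\infty)$ if $B=1$ and $(\infty,1/V)$ if $B=0$. Hence \eqref{eq:std}
holds with
\[
\tilde\nu^0=\tfrac12(\nu_1\times\epsilon_\infty
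+\epsilon_\infty\times\nu_1).
\]
On the other hand, for $n>y>0$,
\begin{equation}\label{eq:osc}
\mu_n\bigl((-1,\infty]\times(y,\infty]\bigr)=\frac n2\,|A\cap(0,1/n)|,
\end{equation}
which is $1/6$ for $n=4^j$ and $1/3$ for $n=4^j/2$.

Suppose \eqref{eq:hda} held. By \eqref{eq:min}, the open set
$\{|z^{(2)}+1|<\eta\}$ would have $\nu^0$-measure at most $2\eta$ for
$0<\eta<1$, so $\{z^{(2)}=-1\}$ would be null. The rectangle in
\eqref{eq:osc} would then have null boundary for all but countably many
$y$. For such $y$ the sequence \eqref{eq:osc} would converge, a
contradiction.

Other constants do not help. For this $\bX$, \eqref{eq:min} reads
$n(1-d_n-c_nx)\to1/\psi(x)$ on $J$. This forces $\gamma=-1$, $nc_n\to1$ and
$n(d_n-1)\to0$, so \eqref{eq:osc} changes only by $o(1)$.
\end{ex}

\section{Non-standard case}\label{sec:nonstandard}

When the marginals differ, \cite[Section 3]{MR} lets $X^2$ play the part of
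the minimum. The state space is $\E^\sqcap=[0,\infty]\times(0,\infty]$ if
$\gamma>0$ and $\E^\sqcap=[-\infty,\infty]\times(-\infty,\infty]$ if
$\gamma\le0$, where $\gamma$ is now the index of $X^2$. For $\gamma>0$ we
read \eqref{eq:hda} with negative values of $(X^1-d_n)/c_n$ moved to $0$.
This convention has no effect when the risks are non-negative and $d_n=0$.

\begin{prop}\label{prop:nonstandard}
Theorem \ref{thm:main}, with the converse again restricted to
$\gamma\ge0$, remains true when $X^{(2)}$ is replaced by $X^2$ in
\eqref{eq:min}, in $U$ and in \eqref{eq:est}, and the spaces $\E^0$ and
$(0,\infty]^2$ are replaced by $\E^\sqcap$ and
$[0,\infty]\times(0,\infty]$.
\end{prop}

\begin{proof}
A test function $f$ on $[0,\infty]\times(0,\infty]$ is continuous on
$[0,\infty]^2$ and vanishes when $u^2\le3\delta$, for some $\delta>0$.
Hence $f\circ\psi$ restricts to a test function on $\E^\sqcap$. For
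$\gamma\ge0$, the map $\psi$ is a homeomorphism of $\E^\sqcap$ onto
$[0,\infty]\times(0,\infty]$. For $\gamma>0$ we have
$\psi(x)=\psi(x\vee0)$, so the convention above leaves $\mu_t(f\circ\psi)$
unchanged. With these facts, Sections
\ref{sec:lemma}--\ref{sec:estimation} apply as written once the squares
$(x,\infty)^2$ and $[x,\infty)^2$ are replaced by $\R\times(x,\infty)$ and
$\R\times[x,\infty)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the one-dimensional condition \eqref{eq:min}, the exact
standardization and the rank transform can both be replaced by the fixed
map $\psi$, applied to the affinely normalized data. The standardization
and consistency theorems for HDA follow directly, and so does the converse
of the standardization when $\psi$ is one-to-one on $\E^0$, that is, when
$\gamma\ge0$.

Like the proof in \cite{MR}, the argument gives consistency without a rate.
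When $\gamma<0$ the rank estimator is still consistent for $\tilde\nu^0$,
but $\tilde\nu^0$ records only the image of $\nu^0$ under
$\bz\mapsto\bz\wedge\bzero$. Risk regions that depend on how far a
component lies beyond the right endpoint of the minimum call for a
different estimator.

\end{document}
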